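# COMMUNICATION BOUNDS FOR EXACT SOLVABILITY VERIFICATION OF LINEAR ALGEBRAIC EQUATIONS OVER MULTI-AGENT NETWORKS

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how many real numbers must be exchanged to decide, exactly and after finitely many messages, whether $Ax=b$ is solvable when the columns of $A$ are divided among agents. Discrete messages are free. Real messages are piecewise $C^1$ in deterministic algorithms and piecewise analytic in randomized ones. For $m$ equations and two agents with $q_1$ and $q_2$ columns, let $p=\min\{q_1,q_2,\lfloor (m-1)/2\rfloor\}$. If $m\le q_1+q_2+1$, the optimal worst-case count is exactly $(p+1)(m-p)$, with or without randomization. For larger $m$ there are three answers: exactly $(q_1+1)(q_2+1)$ with shared randomness and bounded error; exactly $m+q_1q_2$ for deterministic algorithms when $A$ is known to have full column rank; and within $p(p+2)$ of $(p+1)(m-p)$ for deterministic algorithms on arbitrary data. The lower bounds apply to every cut of a network, and the upper bounds hold on all edges of a tree at once.

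*Keywords:* multi-agent network, linear algebraic equation, solvability verification, communication complexity, lower bound

*Classification:* 15A06, 68Q11, 93A14

## 1. INTRODUCTION

When the data of a problem are stored at different places, communication is often the scarcest resource. This has motivated many distributed solvers for linear algebraic equations in which neighbors repeatedly exchange short vectors (see [8, 11, 15]). Most of them give each agent some rows of the equation.

Zeng and Cao [16] gave each agent some columns of $A$ and added a second task: the agents must learn whether $Ax=b$ has an exact solution. In their flow, neighbors exchange four vectors of length $m$, the number of equations, and a local variable tends to zero precisely when the equation is solvable. No rank assumption is needed, but the verdict is available only in the limit. Limits of distributed iterations can sometimes be recovered in finitely many steps [15], so it is natural to ask what a verdict in finitely many steps must cost.

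The counting of smooth real messages goes back to Abelson [1], whose lower bound is the rank of a mixed Hessian. Luo and Tsitsiklis went beyond that bound for polynomial roots [5]. For a restricted class of protocols, they also proved that evaluating an entry of $(X+Y)^{-1}$, with $k\times k$ matrices $X$ and $Y$, takes $\Omega(k^2)$ messages [6]. These results concern the evaluation of a function, and a zero test may be cheaper. Grigoriev [4] treated randomized decision problems with polynomial messages, again by Hessian ranks; see [2] for recent work on algebraic communication. In our problem, the function that defines solvability has a mixed Hessian whose rank is only the number of columns. Bit lower bounds are known for singularity, subspace intersection and feasibility over the integers or finite fields [3, 10, 12, 13, 14], but they do not restrict real messages.

The aim of this paper is to find the cost of the verdict alone. Our contributions are the following.

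1) For randomized algorithms with piecewise analytic messages, we find the exact two-agent cost for all sizes. If each agent has at least $(m-1)/2$ columns, it is $\lfloor (m+1)^2/4\rfloor$. The one-bit verdict then costs as much as transmitting an agent's whole affine column space.

2) For deterministic algorithms with piecewise $C^1$ messages and tall matrices of full column rank, we show that the two-agent cost is exactly $m+q_1q_2$. The bound holds in every neighborhood of every such solvable instance, however well conditioned.

3) For the same algorithms, we show that dropping the rank assumption raises the cost to $(p+1)m-O(p^2)$. For very tall matrices, not knowing the rank thus multiplies the cost by about $p+1$.

Section 2 collects standard facts. Section 3 defines the model and expresses solvability through a Lagrangian function. Section 4 contains the algorithms and lower bounds, Section 5 evaluates them on examples, and Section 6 concludes.

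## 2. MATHEMATICAL PRELIMINARIES

We write $d\Phi$ for the differential of a map $\Phi$. For a matrix $X$, the column with index $j$ is $X_j$, and $X_J$ consists of the columns with indices in $J$. A set is $F_\sigma$ if it is a countable union of closed sets. Open sets and semialgebraic sets are $F_\sigma$. The network $\mathcal G$ is a connected undirected graph on $\mathcal V=\{1,\dots,n\}$.

The following facts are standard.

**Lemma 2.1.**

1) (Rank theorem) A $C^1$ map of constant rank is linear in suitable local $C^1$ coordinates.

2) A continuous matrix function on a manifold has locally constant rank on an open dense set. In the analytic case, the complement of this set has measure zero.

3) (Baire) If countably many $F_\sigma$ sets cover a nonempty manifold, one of them has an interior point.

4) If $\Gamma(t)$ is a $C^1$ matrix function of constant rank, then $\dot\Gamma(0)\ker\Gamma(0)\subset\mathrm{range}\,\Gamma(0)$.

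5) If a bilinear form of rank $r$ on $H\times H'$ vanishes on a product $Z\times Z'$ of subspaces, then $\dim H/Z+\dim H'/Z'\ge r$.

For 4), extend $u\in\ker\Gamma(0)$ to a $C^1$ solution of $\Gamma(t)u(t)=0$ and differentiate.

## 3. PROBLEM FORMULATION

We first define the algorithms under study and then put the problem in a form suited to lower bounds.

### 3.1. Distributed solvability verification

As in [16], agent $i$ knows $A_i\in\mathbb R^{m\times q_i}$ and $b_i\in\mathbb R^m$. Let $A=[A_1,\dots,A_n]$, $b=\sum_i b_i$ and $q=\sum_i q_i$. The list of all data is an *instance*. It is *solvable* if there are $x_i\in\mathbb R^{q_i}$ with

$$\sum_{i=1}^n (A_ix_i-b_i)=0. \tag{1}$$

**Definition 3.1.** A *verifier* works in steps. In each step, one agent either announces a *label* (a natural number) to all agents or sends one real number to a neighbor. The *record* lists the steps made so far, with the labels but without the values of the real numbers.

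The record determines whether the run stops, and with which verdict. Otherwise it determines the next sender, the type and recipient of the message, and its *rule*. A rule is a function, defined on an open set, of the sender's data and of the real numbers it has sent or received. Rules for real numbers are $C^1$. Rules for labels have $F_\sigma$ level sets.

Let $\mathcal D$ be a set of instances.

- A *deterministic verifier for $\mathcal D$* stops with the correct verdict on every instance in $\mathcal D$.
- A *randomized verifier for $\mathcal D$* is a family of verifiers indexed by a random seed known to all agents. Each member stops on $\mathcal D$, and its rules for real numbers are real analytic. The verdict is jointly measurable in the seed and the instance. For some $\delta<1/2$, it is wrong with probability at most $\delta$ on every instance in $\mathcal D$.
- The *cost across* $S\subset\mathcal V$ is the supremum, over instances in $\mathcal D$ and seeds, of the number of real numbers passing between $S$ and $\mathcal V\setminus S$.

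**Remark 3.2.** The model allows arithmetic, pivoting, sign tests and rounding, with unlimited local memory. Since labels are free, so is any approximation of the data. Some regularity is indispensable, because otherwise one real number could encode a whole matrix.

### 3.2. Problem transformation

**Lemma 3.3.** Let $\mathcal D$ consist of all instances, or of all instances with $\mathrm{rank}(A)=q$, and let $q_S=\sum_{i\in S}q_i$. A verifier for $\mathcal D$ with cost $N$ across $S$ yields a verifier of the same kind, with cost at most $N$, for two agents with $q_S$ and $q-q_S$ columns. In the first case, the numbers of rows and columns may also be decreased.

*Proof.* Each of the two agents simulates one side. It gives its right-hand side to one member and zero to the others. For a fixed record, the numbers sent within a side are compositions of rules, so they are $C^1$ or analytic functions of that side's data and of the numbers that crossed the cut. For the last claim, pad with zero rows and columns. □

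In the rest of this subsection, let $n=2$ and $m>q$, and put $h=m-q-1$. Fix a solvable instance $\zeta^0$ whose matrix has rank $q$. After multiplying all data by a fixed invertible matrix, we may assume that the first $q$ rows of this matrix form $I_q$ and the other rows vanish. We consider only data of the form

$$A_i=\begin{bmatrix}B_i\\ a_i^{\mathrm T}\\ 0\end{bmatrix},\qquad b_i=\begin{bmatrix}c_i\\ \gamma_i\\ \theta_i\end{bmatrix},$$

with blocks of $q$, $1$ and $h$ rows. Such data of agent $i$ form a linear space $\Omega_i$. For $\zeta=(\xi,\eta)\in\Omega=\Omega_1\oplus\Omega_2$, define the linear functions

$$B_\zeta=[B_1,B_2],\quad a_\zeta^{\mathrm T}=[a_1^{\mathrm T},a_2^{\mathrm T}],\quad c_\zeta=c_1+c_2,\quad \gamma_\zeta=\gamma_1+\gamma_2,\quad \theta_\zeta=\theta_1+\theta_2.$$

For $w=(y,x)\in\mathbb R^{2q}$, consider the Lagrangian function and its Hessian in $w$,

$$\mathcal L(\zeta,w)=y^{\mathrm T}(B_\zeta x-c_\zeta)+a_\zeta^{\mathrm T}x-\gamma_\zeta,\qquad K_\zeta=\begin{bmatrix}0&B_\zeta\\ B_\zeta^{\mathrm T}&0\end{bmatrix}.$$

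Let $\mathcal N$ be an open product neighborhood of $\zeta^0$ on which $B_\zeta$ is invertible. There $\mathcal L(\zeta,\cdot)$ has a unique stationary point $w(\zeta)$, with value $f(\zeta)=a_\zeta^{\mathrm T}B_\zeta^{-1}c_\zeta-\gamma_\zeta$. Put $F(\zeta)=(f(\zeta),\theta_\zeta)$. The solvable instances in $\mathcal N$ form the analytic manifold $\Sigma=\{F=0\}$, of codimension $h+1$.

At a given $\zeta$, write $B=B_\zeta$ and $K=K_\zeta$. For a direction $u\in\Omega$, put

$$\ell(u)=\mathcal L(u,w(\zeta)),\qquad g(u)=\nabla_w\mathcal L(u,w(\zeta))=(B_ux-c_u,\;B_u^{\mathrm T}y+a_u).$$

**Lemma 3.4.** We have $df=\ell$. For fixed $u$, the derivatives with respect to $\zeta$ in a direction $v$ are

$$\partial_v\,\ell(u)=-g(u)^{\mathrm T}K^{-1}g(v),\qquad \partial_v\,g(u)=-K_uK^{-1}g(v). \tag{2}$$

*Proof.* The function $\mathcal L$ is linear in $\zeta$, so stationarity gives $df=\ell$. Differentiating $\nabla_w\mathcal L(\zeta,w(\zeta))=0$ gives $dw(v)=-K^{-1}g(v)$, and (2) follows by the chain rule. □

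Finally, put $P_0=\Omega_1\cap\ker dF$ and $Q_0=\Omega_2\cap\ker dF$. By varying $\gamma_i$ and $\theta_i$, we see that $dF$ maps each $\Omega_i$ onto $\mathbb R^{h+1}$. Hence

$$\dim\Sigma=\dim P_0+\dim Q_0+h+1. \tag{3}$$

## 4. DISTRIBUTED ALGORITHMS AND LOWER BOUNDS

We describe three elementary elimination algorithms and then prove that they are optimal or nearly so. For a nonempty proper subset $S\subset\mathcal V$, put

$$p_S=\min\{q_S,\;q-q_S,\;\lfloor (m-1)/2\rfloor\},\qquad \mu=\min\{m,q+1\}.$$

Let $\mathcal G$ be a tree. Root it at a weighted centroid, so that the subtree $S$ below any edge has $q_S\le q/2$. Let $E_S$ be the affine subspace of all values of $\sum_{i\in S}(A_ix_i-b_i)$. An $r$-dimensional affine subspace of $\mathbb R^d$ is the graph of an affine map of some $r$ coordinates. It can therefore be sent as one label and $(r+1)(d-r)$ real numbers.

**Algorithm A.** Starting from the leaves, each agent adds its own subspace to those received from its children and sends the sum $E_S$ to its parent. The root announces whether $0\in E_{\mathcal V}$.

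**Algorithm B.** If $m>q+1$, all agents multiply their data by a common Gaussian $(q+1)\times m$ matrix. Then they run Algorithm A.

**Algorithm C** (for $\mathrm{rank}(A)=q<m$).

1) The agents announce ever finer roundings of $A$ until some $q\times q$ minor is certified to be nonzero.

2) They send the subspaces $E_S$ of the corresponding $q$ rows toward the root.

3) Each point of $E_S$ is now uniquely a sum of points of the subspaces that were added. The root decomposes $0$ and sends each child its summand. The other agents do likewise with the point they receive. Every agent thus obtains its $x_i$.

4) The remaining $m-q$ entries of $A_ix_i-b_i$ are summed toward the root, which announces whether the sum vanishes.

**Lemma 4.1.** Algorithms A and B are, respectively, a deterministic and a randomized verifier for all instances. Algorithm C is a deterministic verifier for the instances with $\mathrm{rank}(A)=q<m$. On the edge above $S$, their costs are at most

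$$(p_S+1)(m-p_S),\qquad (p_S+1)(\mu-p_S),\qquad m+q_S(q-q_S).$$

*Proof.* Once labels have named maximal nonsingular minors, all real messages are rational functions. All level sets of labels are semialgebraic.

Algorithm A is correct by (1). Its bound holds because $\dim E_S\le q_S$, and $(r+1)(m-r)$ increases up to its maximum at $r=\lfloor(m-1)/2\rfloor$. In Algorithm B, the Gaussian matrix is almost surely injective on $\mathrm{range}[A,b]$, so it preserves solvability. The same count then applies with $\mu$ rows.

In Algorithm C, step 1 ends because some minor is nonzero. Steps 2 and 3 find the only possible solution, and step 4 tests it. The cost is $(q_S+1)(q-q_S)+q_S+(m-q)=m+q_S(q-q_S)$. □

For the lower bounds, we return to the setting of Section 3.2. The next lemma produces the term $q_1q_2$. Its passage from nilpotency to orthogonality under a trace form is borrowed from the study of spaces of nilpotent matrices [7].

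**Lemma 4.2.** Fix $\zeta\in\Sigma$. Let $P_0\supset\dots\supset P_N$ and $Q_0\supset\dots\supset Q_N$ be subspaces such that

(i) for each $s\ge1$, $P_s=P_{s-1}$ or $Q_s=Q_{s-1}$;

(ii) for all $s$, $u\in P_s\cap\ker g$ and $v\in Q_s\cap\ker g$,
$$K_uK^{-1}g(Q_s)\subset g(P_s),\qquad K_vK^{-1}g(P_s)\subset g(Q_s);$$

(iii) $g(u)^{\mathrm T}K^{-1}g(v)=0$ for all $u\in P_N$ and $v\in Q_N$.

Then $\dim P_0/P_N+\dim Q_0/Q_N\ge q+q_1q_2$.

*Proof.* Let $H_1=\mathbb R^q\times(\mathbb R^{q_1}\times\{0\})$ and $H_2=\mathbb R^q\times(\{0\}\times\mathbb R^{q_2})$. For $u\in\Omega_1$, choose the first $q_1$ columns of $B_u$ freely. Then $c_u$ and $a_u$ can be chosen to give $g(u)$ any value in $H_1$, and $\gamma_u$ and $\theta_u$ can be chosen to give $dF(u)=0$. Thus $g(P_0)=H_1$, and those columns of $B_u$ are arbitrary on $P_0\cap\ker g$. The same holds for $Q_0$, $H_2$ and the last $q_2$ columns.

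Consider the nondegenerate symmetric form $\langle z,z'\rangle=z^{\mathrm T}K^{-1}z'$. Explicitly,

$$\langle(\alpha,\beta),(\alpha',\beta')\rangle=\beta^{\mathrm T}B^{-1}\alpha'+\beta'^{\mathrm T}B^{-1}\alpha.$$

Its rank on $H_1\times H_2$ is $q_1+q_2$. By (iii) and Lemma 2.1 5),

$$\dim H_1/g(P_N)+\dim H_2/g(Q_N)\ge q. \tag{4}$$

Next take $u\in P_N\cap\ker g$ and $v\in Q_N\cap\ker g$, and put $M=K_uK^{-1}$ and $M'=K_vK^{-1}$. Both maps are self-adjoint for $\langle\cdot,\cdot\rangle$, and their ranges lie in $H_1$ and $H_2$. By (ii),

$$MM'g(P_{s-1})\subset Mg(Q_{s-1})\subset g(P_s).$$

The second inclusion uses (ii) at index $s$ if $Q_s=Q_{s-1}$, and at index $s-1$ if $P_s=P_{s-1}$. Hence the range of $(MM')^{N+1}$ lies in $g(P_N)$. Likewise, the range of $(M'M)^{N+1}$ lies in $g(Q_N)$. By (iii),

$$\langle (MM')^{2N+2}z,z'\rangle=\langle (MM')^{N+1}z,(M'M)^{N+1}z'\rangle=0$$

for all $z,z'$. So $MM'$ is nilpotent, and

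$$0=\mathrm{tr}(MM')=2\,\mathrm{tr}(B^{-1}B_uB^{-1}B_v)=2\,\mathrm{tr}(RR').$$

Here $R$ is the lower left $q_2\times q_1$ block of $B^{-1}B_u$, and $R'$ is the upper right $q_1\times q_2$ block of $B^{-1}B_v$. These blocks are arbitrary on $P_0\cap\ker g$ and $Q_0\cap\ker g$, so the form $\mathrm{tr}(RR')$ has rank $q_1q_2$ on the product of those spaces. Therefore

$$\dim\frac{P_0\cap\ker g}{P_N\cap\ker g}+\dim\frac{Q_0\cap\ker g}{Q_N\cap\ker g}\ge q_1q_2. \tag{5}$$

Adding (4) and (5) proves the claim. □

We now obtain such subspaces from a verifier. Fix the record of a complete run with $N$ real messages. Composing its rules gives $C^1$ functions $\Phi_1,\dots,\Phi_N$ on an open set $O\subset\mathcal N$. Write $\Phi^s=(\Phi_1,\dots,\Phi_s)$.

Let $G_i\subset O$ be the set where the label rules of agent $i$, evaluated at its data and at these numbers, give the recorded labels. The instances in $\mathcal N$ with this record form the $F_\sigma$ set $G=G_1\cap G_2$. Membership in $G_1$ depends only on $(\xi,\Phi^N)$, and membership in $G_2$ only on $(\eta,\Phi^N)$.

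Among the first $s$ real messages, take those of agent 1, and let $U_s\subset\Omega_1$ be the common kernel of the partial derivatives of their rules with respect to $\xi$. Define $V_s\subset\Omega_2$ likewise. Then $U_s$ depends only on $(\xi,\Phi^{s-1})$, and $V_s$ only on $(\eta,\Phi^{s-1})$. The chain rule and induction give

$$\ker d\Phi^s=U_s\oplus V_s. \tag{6}$$

Put $P_s=U_s\cap\ker dF$ and $Q_s=V_s\cap\ker dF$. Call $\zeta\in\Sigma\cap O$ *regular* if all the spaces

$$U_s,\quad V_s,\quad P_s,\quad Q_s,\quad P_s\cap\ker g,\quad Q_s\cap\ker g,\quad \ker d\Phi^N\cap\ker dF$$

have constant dimension on a neighborhood of $\zeta$ in $\Sigma$. By Lemma 2.1 2), the regular points are open and dense in $\Sigma\cap O$. They have full measure if the rules for real numbers are analytic.

**Lemma 4.3.** If a regular point $\zeta$ satisfies

$$\ker d\Phi^N\cap\ker dF=P_N\oplus Q_N, \tag{7}$$

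then $N\ge m+q_1q_2$.

*Proof.* We check the hypotheses of Lemma 4.2. Condition (i) holds because each message has one sender.

For (ii), let $v\in Q_s$. By (6), the differential of $(\xi,\Phi^s)$ on $\Sigma$ has kernel $Q_s$, of constant dimension. So there is a $C^1$ curve in $\Sigma$ through $\zeta$, with velocity $v$, along which $\xi$ and $\Phi^s$ are constant. The space $Z=\{u\in U_s:\theta_u=0\}$ is then constant as well.

Along this curve, let $\Gamma(t)$ be the restriction of $(\ell,g)$ to $Z$. Its kernel is $P_s\cap\ker g$, so its rank is constant. For $u\in\ker\Gamma(0)$, (2) gives

$$\dot\Gamma(0)u=(0,\,-K_uK^{-1}g(v)).$$

By Lemma 2.1 4), this equals $(\ell(u'),g(u'))$ for some $u'\in Z$. Since $\ell(u')=0$, we have $u'\in P_s$. This proves the first inclusion in (ii), and the second is symmetric.

For (iii), let $L$ be the level set of $\Phi^N$ in $\Sigma$ near $\zeta$. It is a $C^1$ manifold whose tangent space is the left side of (7). The inclusion $\supset$ in (7) always holds, so regularity extends (7) to nearby points. The projections of $L$ to $\Omega_1$ and $\Omega_2$ thus have constant ranks $\dim P_N$ and $\dim Q_N$. Locally their images are manifolds $L_1$ and $L_2$, tangent to $P_N$ and $Q_N$.

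As $\dim L=\dim L_1+\dim L_2$, the set $L$ contains a neighborhood of $\zeta$ in $L_1\times L_2$. The function $f$ vanishes there. Differentiating once along each factor and using (2) gives (iii).

Now (3) and Lemma 4.2 yield

$$N\ge\dim\Sigma-\dim L\ge h+1+q+q_1q_2=m+q_1q_2.\qquad\square$$

**Theorem 4.4.** Let $n=2$ and $m>q$. Suppose that $\mathcal D$ contains a neighborhood of a solvable instance with $\mathrm{rank}(A)=q$.

1) Every deterministic verifier for $\mathcal D$ has cost at least $m+q_1q_2$.

2) Every randomized verifier for $\mathcal D$ has cost at least $(q_1+1)(q_2+1)$.

*Proof.* Take this instance as $\zeta^0$ and choose $\mathcal N\subset\mathcal D$.

1) There are countably many records. By Lemma 2.1 3), one of them is produced on a nonempty open subset of $\Sigma$, and its verdict is "solvable". Choose a regular point $\zeta=(\xi,\eta)$ in this subset, and let $L$ be the level set of $\Phi^N$ in $\Sigma$ near $\zeta$.

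Every $(\xi',\eta')\in L$ produces the same messages as $\zeta$. By induction over the steps, so does $(\xi',\eta)$. Hence $F(\xi',\eta)=0$. It follows that $dF(u)=0$ whenever $u+v$ is tangent to $L$ at $\zeta$, with $u\in\Omega_1$ and $v\in\Omega_2$. Together with (6), this gives (7), and Lemma 4.3 applies.

2) Freeze $\theta_1$ and $\theta_2$ at their values in $\zeta^0$. We may then assume $m=q+1$, so that $F=f$ and $m+q_1q_2=(q_1+1)(q_2+1)$. Suppose that the cost is smaller than this number. We show that the verifier rarely notices a small displacement from $\Sigma$.

Fix a seed, a record occurring on $\Sigma$, and a regular point $\zeta$. If $\ell$ vanished on $U_N$ or on $V_N$, then (7) would hold, contrary to Lemma 4.3. So every $U_s$ and every $V_s$ contains a vector transversal to $\Sigma$.

We claim that, for each $s$, on some neighborhood of $\zeta$ in $\Omega$:

(a) $U_s$ and $V_s$ have constant dimension;

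(b) there are $C^1$ maps $\rho_s^1,\rho_s^2$ into $\Sigma$, equal to the identity on $\Sigma$, which preserve $(\xi,\Phi^s)$ and $(\eta,\Phi^s)$, respectively.

Statement (a) is trivial for $s=0$. Given (a), the map $(\xi,\Phi^s)$ has constant rank, with kernel $V_s$. In coordinates that make it linear, move along a fixed kernel vector transversal to $\Sigma$ until $\Sigma$ is reached. By the implicit function theorem, this defines $\rho_s^1$, and $\rho_s^2$ is obtained in the same way. Given (b), the space $U_{s+1}$ is the same at $\zeta'$ and at $\rho_s^1(\zeta')\in\Sigma$, so its dimension is constant by regularity. The same holds for $V_{s+1}$, and the claim follows by induction.

Let $e\in\Omega_1$ be the coordinate direction of $\gamma_1$. For $\zeta'\in\Sigma$ and small $\varepsilon\ne0$, the instance $\zeta'+\varepsilon e$ is unsolvable. On a small coordinate ball $W\subset\Sigma$ about $\zeta$, it belongs to $G_i$ if and only if

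$$\tau_\varepsilon^i(\zeta')=\rho_N^i(\zeta'+\varepsilon e)$$

does. As $\varepsilon\to0$, the maps $\tau^i_\varepsilon$ tend to the identity in $C^1$. They are eventually injective, with Jacobians at least $1/2$. Approximating the indicator of $G_i\cap\Sigma$ in $L^1$ by continuous functions, we see that its composition with $\tau^i_\varepsilon$ converges to it in $L^1(W)$. Hence the measure of

$$\{\zeta'\in G\cap W:\ \zeta'+\varepsilon e\notin G\}$$

tends to zero.

Let $\nu$ be normalized surface measure on a fixed compact ball in $\Sigma$. By analyticity, countably many sets $G\cap W$ cover $\Sigma$ up to a null set. So, for every seed, the $\nu$-probability that $\zeta'$ and $\zeta'+\varepsilon e$ receive different verdicts tends to zero. By dominated convergence, so does its average over the seed. But for each $\zeta'$ the two verdicts differ with probability at least $1-2\delta>0$. This contradicts Fubini's theorem. □

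The next theorem concerns instances of deficient rank. Its proof adapts the thickness argument of Raz and McKenzie [9], with dimensions in place of cardinalities.

**Theorem 4.5.** Let $n=2$ and $p=\min\{q_1,q_2,\lfloor(m-1)/2\rfloor\}$. Every deterministic verifier for all instances has cost at least $(p+1)(m-p)-p(p+2)$.

*Proof.* By Lemma 3.3, assume $q_1=q_2=p$. Put $k=p+1$ and $r=m-p\ge k$. For $X,Y\in\mathbb R^{r\times k}$, with columns indexed by $0,\dots,p$, consider the instance defined by

$$A_1x_1-b_1=\begin{bmatrix}x_1\\ X\lambda(x_1)\end{bmatrix},\quad A_2x_2-b_2=-\begin{bmatrix}x_2\\ Y\lambda(x_2)\end{bmatrix},\quad \lambda(x)=\begin{bmatrix}1-1_p^{\mathrm T}x\\ x\end{bmatrix}, \tag{8}$$

where $1_p$ is the vector of ones. It is solvable if a column of $X-Y$ vanishes, and unsolvable if the columns of $X-Y$ are independent.

We construct a long run. A *position* consists of the messages so far, a set $J$ of column indices, a nonempty $C^1$ manifold $\mathcal M$, and $C^1$ maps $X,Y:\mathcal M\to\mathbb R^{r\times k}$ such that

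(a) every instance $(X(t),Y(t'))$, with $t,t'\in\mathcal M$, produces these messages;

(b) $X_J=Y_J$, and this map is an immersion;

(c) for every $t$, the columns of $X(t)-Y(t)$ outside $J$ are independent;

(d) for each $j\in J$, the space $\ker dX_{J\setminus\{j\}}$ has a constant dimension $\kappa_j\ge k$.

Constancy in (d) can always be restored by shrinking $\mathcal M$, by Lemma 2.1 2). Initially, $J$ contains all indices, $\mathcal M=\mathbb R^{r\times k}$, both maps are the identity, and $\kappa_j=r$. We use two moves.

*Releasing an index $j\in J$.* By the rank theorem, shrink $\mathcal M$ to a product $\mathcal M'\times Z$, with $Z\subset\mathbb R^{\kappa_j}$ open, such that $X_{J\setminus\{j\}}$ is independent of $z\in Z$ and is an immersion of $\mathcal M'$. Fix a point $(t_0,z_0)$. By (b), $z\mapsto X_j(t_0,z)$ is an immersion. Since $\kappa_j\ge k$, its derivative in some direction lies outside the span of the at most $k-1$ columns in (c).

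Take $z_1\neq z_0$ close to $z_0$ in this direction, and set

$$X'(t)=X(t,z_1),\qquad Y'(t)=Y(t,z_0),\qquad J'=J\setminus\{j\}.$$

Then (a) and (b) hold, and (c) holds after shrinking $\mathcal M'$ about $t_0$. For $i\in J'$, the kernels of $dX_{J\setminus\{i\}}$ and $dX_{J\setminus\{j\}}$ meet only in zero, by (b). So the first projects injectively into $\ker dX'_{J'\setminus\{i\}}$, and $\kappa_i$ does not decrease. We obtain a position whose dimension is smaller by $\kappa_j$.

*Running one step.* By (a), the next message is a function on $\mathcal M$, through $X$ or through $Y$. If it is a label, pass to an open set on which it is constant, using Lemma 2.1 3). If it is a real number, pass to an open set on which it is constant or to a piece of a regular level set. The dimension and each $\kappa_j$ then fall by at most one. Thus a label always leads to a position, and a real message does so if all $\kappa_j>k$.

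The verifier cannot stop at a position with $J\ne\emptyset$. Indeed, (b) gives a solvable instance with the current messages, and releasing all indices gives an unsolvable one.

Nor can the moves go on forever, provided that at each step we choose the new manifold with compact closure in the old one. There are at most $k$ releases. After the last one, the nested manifolds would have a common point, giving an instance on which the verifier never stops.

Now run a step whenever all $\kappa_j>k$, and otherwise release an index with $\kappa_j=k$, as long as $|J|\ge2$. This must lead to a position with $J=\{j\}$ and $\dim\mathcal M=\kappa_j=k$. The releases have removed $(k-1)k$ dimensions, so at least $rk-k^2$ real numbers have been sent. Since labels preserve positions, at least one more must follow. Finally, $rk-k^2+1=(p+1)(m-p)-p(p+2)$. □

The following theorem collects the results for networks.

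**Theorem 4.6.** Let $\mathcal G$ be connected and let $S$ be a nonempty proper subset of $\mathcal V$. In the model of Section 3.1, the cost across $S$ satisfies the following bounds.

1) For a randomized verifier for all instances, it is at least $(p_S+1)(\mu-p_S)$.

2) If $m>q$, then for a deterministic verifier for the instances with $\mathrm{rank}(A)=q$, it is at least $m+q_S(q-q_S)$.

3) For a deterministic verifier for all instances, it is at least $(p_S+1)(m-p_S)$ if $m\le q+1$, and at least $(p_S+1)(m-p_S)-p_S(p_S+2)$ otherwise.

If $\mathcal G$ is a tree, Algorithms B and C attain 1) and 2) on all edges at once. Algorithm A attains 3) on all edges if $m\le q+1$, and exceeds it by at most $p_S(p_S+2)$ otherwise.

*Proof.* By Lemma 3.3, we may take $n=2$ and $q_1\le q_2$. Write $p=p_S$ and $p'=\mu-1-p\ge0$. If $p=q_1$, then $p'\le q_2$ because $\mu\le q+1$. Otherwise $p=\lfloor(m-1)/2\rfloor<q_1$, and $p'\le p+1\le q_2$.

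So we may decrease the sizes to $\mu$ rows and $p$ and $p'$ columns. Both bounds of Theorem 4.4 then equal $(p+1)(\mu-p)$. This proves 1) and the first case of 3). The remaining claims follow from Theorem 4.4 1), Theorem 4.5 and Lemma 4.1. □

**Remark 4.7.** A direct discretization of the flow in [16] sends $8m$ numbers per link and round. Suppose that one link joins two groups of agents with at least $(m-1)/2$ columns each, and is their only connection. Then every verifier for all instances has cost at least $\lfloor(m+1)^2/4\rfloor$ on this link. With $8m$ numbers per round, it needs at least $m/32$ rounds in the worst case, whatever acceleration or extrapolation it uses within our model.

**Remark 4.8.** The extra cost in Theorem 4.5 comes from not knowing the rank. If the rank is known, rounding finds a nonsingular minor of that size. The other columns can then be discarded, and Algorithm C applies.

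**Remark 4.9.** Deciding whether $\det(X-Y)=0$, where two agents hold $X,Y\in\mathbb R^{k\times k}$, costs exactly $k^2$ for both kinds of verifier. Sending $X$ gives the upper bound. For the lower bound, take (8) with $r=k$ and $X-Y=\mathrm{diag}(0,1,\dots,1)$, a solvable instance of full column rank. Each agent can bring nearby data to the form (8) by an affine change of its unknowns that is rational in its data. There, solvability is equivalent to $\det(X-Y)=0$, so Theorem 4.4 applies with $q_1=q_2=k-1$ and $m=2k-1$.

**Remark 4.10.** In the randomized bounds, analyticity cannot be weakened to $C^\infty$. Let $C$ be a compact totally disconnected set of measure above $1-\delta$ in the open unit cube of agent 1's data space. Choose smooth compactly supported functions $\chi_j$ that take only the values $0$ and $1$ on $C$ and separate its points. If $\epsilon_j>0$ decrease fast enough, $\psi=\sum_j\epsilon_j\chi_j$ is smooth and injective on $C$. Agent 1 adds a shared uniform shift to its data, announces the integer parts, and sends $\psi$ of the fractional parts. With probability above $1-\delta$, agent 2 recovers all the data from this single real number.

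## 5. NUMERICAL EXAMPLES

We evaluate the bounds in two cases.

(i) The example in [16] has $m=4$ and four agents with $2,1,1,1$ columns. Every cut has $p_S=1$ and $\mu=4$. On any tree, a verifier for all instances of these sizes needs six real numbers on each edge in the worst case, and six suffice.

(ii) Let two agents hold ten columns each, and let $m=1000$. The optimal costs are as follows.

| Verifier | Instances | Optimal cost |
|---|---|---|
| randomized | all | $121$ |
| deterministic | full column rank | $1100$ |
| deterministic | all | between $10770$ and $10890$ |

## 6. CONCLUSIONS

This paper studied the cost of turning asymptotic solvability verification into an exact decision after finitely many real messages. On trees, the optimal cost of every edge was found for randomized verifiers with piecewise analytic messages. It was also found for deterministic verifiers with piecewise $C^1$ messages when $m\le q+1$, or when $A$ is tall and known to have full column rank. For tall matrices of unknown rank, an additive gap of $p_S(p_S+2)$ remains. We have not determined whether the deterministic bounds extend to merely continuous messages.
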